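# The Limits of One-Step Personalization in Federated Reinforcement Learning: Tight Inapproximability and the Optimality Gap of Meta-Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the stationarity guarantee recently proved for MAML-style personalized federated reinforcement learning can be improved to a guarantee on return. We work in a favorable case, tabular softmax policies and agents that differ only in reward, where the best shared policy is computable in polynomial time. Let $\alpha$ be the adaptation step size and $h=1/(1-\gamma)$. We show that the largest amount by which personalization can beat the best shared policy is $\Theta(\min\{h,\alpha h^{5/2}\})$, and that it is NP-hard to distinguish two-agent instances with a gain of this order from instances whose gain is exactly zero. Unless $\mathrm P=\mathrm{NP}$, fine-tuning the shared policy therefore has, up to a constant, the best worst-case optimality gap of any polynomial-time method. Meta-gradient ascent does worse. Its worst local maximum has gap $\Theta(\min\{h,\alpha h^{7/2}\})$, and Per-FedAvg-PG started at the uniform policy can suffer this loss with probability tending to one, however large its Hessian batch. The exponents come from a sharp regularity result: the tabular softmax return has worst-case smoothness $\Theta(h^{3/2})$, improving the known $\mathcal O(h^2)$.

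**Keywords:** Federated reinforcement learning; personalization; MAML; softmax policy gradient; hardness of approximation; local maxima

## 1 Introduction

Agents that share an environment but pursue different goals can personalize in two ways. They can learn the policy that is best on average and let each agent fine-tune it. Or they can train the shared initialization *for* the fine-tuning step, as in MAML [8] and Per-FedAvg [7]. The second approach targets the right objective, but its gradient involves a policy Hessian.

Beikmohammadi, Khirirat and Magnússon [4] develop the second approach for reinforcement learning (RL). Their algorithm, Per-FedAvg-PG, reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ rounds, where
$$F(\theta)=\frac1n\sum_{i=1}^nJ_i\big(\theta+\alpha\nabla J_i(\theta)\big)$$
and $J_i$ is the return of agent $i$. They show that omitting the Hessian leaves a stationarity floor of order $\alpha$, and they list the absence of an optimality guarantee as their first limitation.

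**The gap.** There is good reason to hope for such a guarantee. With shared dynamics, the average return $f=\frac1n\sum_iJ_i$ is the return of a single Markov decision process (MDP). Tabular softmax policy gradient maximizes it globally when the start distribution has full support [1], and $F\to f$ uniformly as $\alpha\to0$ [4, Proposition 3]. We determine how much of this global guarantee survives when $\alpha>0$, both for meta-gradient methods and for arbitrary efficient algorithms.

**Three sources of the bounds.** *(i) Softmax gradients are smaller than was known.* Each coordinate is $\mathcal O(h)$ and the $\ell_1$ norm is $\mathcal O(h^{3/2})$, so one step gains $\mathcal O(\alpha h^{5/2})$. *(ii) A random walk attains this size.* A corridor of length $\Theta(\sqrt h)$ converts the difference between the values of its two exits into personalization gain. *(iii) Value differences are hard to optimize.* Dynamic programming maximizes one value, but maximizing a difference of two encodes a disjoint-paths problem.

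**Contributions.** Write
$$\Gamma_1:=\min\{h,\alpha h^{5/2}\},\qquad \Gamma_2:=\min\{h,\alpha h^{7/2}\}.$$
We determine the sharp gradient and smoothness constants of tabular softmax (Lemma 2, Corollary 1). We prove that the largest personalization gain is $\Theta(\Gamma_1)$ and that obtaining any positive part of it is NP-hard (Proposition 1, Theorem 1). We then show that the worst local maximum of $F$ has gap $\Theta(\Gamma_2)$, and that the stochastic algorithm of [4] can incur this loss (Theorems 2 and 3). Table 1 summarizes the results.

*Table 1: Worst-case orders for tabular softmax with shared dynamics and rewards in $[-1,1]$.*

| Quantity | Previous bound | This paper |
|---|---|---|
| $\lVert\nabla J\rVert$ | $\mathcal O(h^{3/2})$ [16] | $\Theta(h^{5/4})$ |
| $\lVert\nabla^2J\rVert$ | $\mathcal O(h^3)$ [1], $\mathcal O(h^2)$ [16] | $\Theta(h^{3/2})$ |
| Personalization gain | $\mathcal O(\alpha h^4)$ [4], $\mathcal O(\alpha h^3)$ via [16] | $\Theta(\Gamma_1)$ |
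| Best polynomial-time optimality gap | as in the previous row | $\Theta(\Gamma_1)$ unless $\mathrm P=\mathrm{NP}$ |
| Gap of a local maximum (full-support start) | stationarity only [4] | $\Theta(\Gamma_2)$ |

**Related work.** **Landscape of MAML.** Wang et al. [15] bound the optimality gap of stationary points by a representation error, for a proximal inner step and under a concentrability assumption. Molybog and Lavaei [12] exhibit spurious local minima for linear–quadratic tasks and show that sufficiently similar tasks give a nearly benign landscape. Neither work gives matching bounds or a computational lower bound. **Meta-learning versus fine-tuning.** The trade-off is analyzed in [10] and studied empirically for RL in [11]. We give a tight worst-case comparison. **Hardness in MDPs.** Finding one policy for several transition kernels is already NP-hard [14]. Here there is one kernel, so the hardness is created by the adaptation step. **Techniques.** Value functions are known to lie in the convex hull of those of deterministic policies [6]. Our explicit weights are a form of the Markov chain tree theorem [2]. We also use the total-variance argument of [3], the small-step expansion of MAML [13], and the idea of composing disjoint-paths instances in series [5].

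## 2 Problem setup

*Complete proofs appear in Appendix A.*

### 2.1 Per-agent MDPs and assumptions

The $n$ agents have a finite state space $\mathcal S$, a finite action space $\mathcal A$ and a discount $\gamma\in[0,1)$.

**Assumption 1 (Shared dynamics).** All agents have the same kernel $P$ and start distribution $\mu$. Their rewards $r_i$ take values in $[-1,1]$.

**Assumption 2 (Tabular softmax).** The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

Both assumptions hold throughout. They are a special case of those in [4]. The gridworld of [4] has this form, except that it excludes each agent's goal from that agent's start distribution. Returns have infinite horizon unless we specify a truncation $H$.

For a reward $r$, let $V,Q$ and $A=Q-V$ be the usual value functions, and let $J=\langle\mu,V\rangle$. Define
$$w(s,a):=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad d(s):=\sum_aw(s,a).$$
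Then $\sum w=h$, and the policy gradient theorem gives
$$\nabla J(s,a)=w(s,a)A(s,a).\tag{1}$$
Gradients are always taken in $\theta$. The symbol $D_v$ denotes the derivative in direction $v$, and $\|\cdot\|$ is the Euclidean or spectral norm. Formula (1) extends $\nabla J$ smoothly to the compact set $\Pi$ of all stationary policies.

### 2.2 Regularity of the per-agent objectives

A softmax policy acts as an exponential family over the deterministic policies $\sigma:\mathcal S\to\mathcal A$.

**Lemma 1 (Mixture representation).** *For every $\pi\in\Pi$ there is a distribution $\nu_\pi$ on deterministic policies such that $V^\pi(s)=\sum_\sigma\nu_\pi(\sigma)V^\sigma(s)$ for all rewards and all states. Moreover, for any reward and start distribution:*

1. *if the returns of all deterministic policies lie in an interval of length $R$, then $|D_vJ|\le R\|v\|_1/4$;*
2. *if the reward is nonnegative, then $|D_vJ|\le\|v\|_1J$. In particular, $|D_vw|\le\|v\|_1w$ entrywise.*

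**Lemma 2 (Sharp regularity).** *For rewards in $[-1,1]$ and every $\theta$:*

1. $\|\nabla J\|_\infty\le h/2$ *and* $\|\nabla J\|_1\le h^{3/2}$, *hence* $\|\nabla J\|^2\le h^{5/2}/2$;
2. $\|\nabla^2J\|\le2h^{3/2}$;
3. $|(\nabla^2J\,v)(s,a)|\le3h\|v\|_1\,w(s,a)$ *for all $v,s,a$.*

The factor $w(s,a)$ in part 3 is what keeps the number of states and all distribution-mismatch coefficients out of Theorem 2.

## 3 Objective and hard instances

### 3.1 The meta-objective

Agent $i$'s adapted policy is proportional to $\pi(a|s)\exp(\alpha w(s,a)A_i(s,a))$, so $F$ also extends smoothly to $\Pi$. Let $F^\star$ and $f^\star$ be the maxima of $F$ and $f$ on $\Pi$. They equal the suprema over $\theta$. We call $F^\star-f^\star$ the *personalization gain*.

**Proposition 1 (Fine-tuning).** *For every $\alpha>0$ we have $|F-f|\le\alpha h^{5/2}/2$ on $\Pi$. Consequently $F^\star-f^\star\le2\Gamma_1$, and every maximizer $\pi$ of $f$ satisfies $F^\star-F(\pi)\le2\Gamma_1$.*

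A maximizer of $f$ is found in polynomial time by linear programming on the MDP with the averaged reward.

### 3.2 The corridor

Both lower bounds use one gadget. Fix
$$\eta:=10^{-5},\qquad h\ge h_0:=16\eta^{-5},\qquad k:=\lfloor\sqrt{\eta h}\rfloor,\qquad\kappa:=\frac1{4k^2}.$$
The *corridor* has states $-k+1,\dots,k-1$, actions $\pm1$ and zero reward. Its two *exits* $x_\pm$ are identified with the positions $\pm k$. From state $j$, action $a$ leads to $j+a$ with probability $1-\kappa$, and otherwise to a uniformly random exit. The corridor cannot be reached again from either exit.

**Lemma 3 (Amplification).** *Let the exits have values $U_\pm\in[-h,h]$, and put $\delta:=(U_+-U_-)/2$. Let $W$ be the value of starting at $0$, or at a uniformly random corridor state. The gradient $\nabla_{\rm c}W$ in the corridor logits satisfies*
$$\|\nabla_{\rm c}W\|\le\sqrt k\,(|\delta|+2\eta h)$$
*for every policy. If the policy is uniform on the corridor, then also*
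$$\|\nabla_{\rm c}W\|\ge\sqrt k\,(|\delta|/8-2\eta h).$$
*Under every policy, the exit time $T$ satisfies $\mathbb E\gamma^T\ge1-4\eta$.*

**Corollary 1 (Sharpness).** *Over all MDPs with rewards in $[-1,1]$, the largest values of $\|\nabla J\|$ and $\|\nabla^2J\|$ are $\Theta(h^{5/4})$ and $\Theta(h^{3/2})$ as $h\to\infty$.*

## 4 Hardness analysis

Proposition 1 uses no meta-learning. Our first main result says that no efficient method improves on it by more than a constant factor. Below, $c>0$ is an absolute constant.

**Theorem 1 (Tight inapproximability).** *The following hold with two agents and two actions.*

1. *For every $h\ge h_0$ and $\alpha>0$, some instance has $F^\star\ge f^\star+c\Gamma_1$, while $F(\pi)=f^\star$ at every maximizer $\pi$ of $f$.*
2. *Fix any rational step size $\alpha=\alpha(h)>0$ that is polynomially bounded and computable in time polynomial in $h$, such as a constant. Given the MDPs explicitly, with $h$ in unary, it is NP-hard to distinguish*
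$$F^\star=f^\star\qquad\text{from}\qquad F^\star\ge f^\star+c\Gamma_1 .$$
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a rational policy with $F(\pi)>f^\star$ on every instance of the second kind. In particular, none guarantees $F^\star-F(\pi)<c\Gamma_1$.*

*Proof sketch.* The agents choose between a safe common reward and a corridor. The corridor's exits lead through copies of a directed graph to two terminals, where the agents have opposite rewards. If the graph has two prescribed disjoint paths, the exits can be routed to different terminals, and Lemma 3 yields a large gain. Otherwise each copy contracts the difference of the exit values by a factor $3/4$, and the safe reward is optimal. Lemma 1 extends the resulting bound to randomized policies. ∎

**Remark 1 (Constant step sizes).** For constant $\alpha$, as in the experiments of [4], we have $\Gamma_1=\Theta(h)$. It is then NP-hard to decide whether personalization is worth nothing or a constant fraction of the whole return range.

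## 5 The optimality gap of meta-gradient methods

Write $\theta_i^+=\theta+\alpha\nabla J_i(\theta)$. The exact and Hessian-free ascent directions are
$$\nabla F=\frac1n\sum_i\big(I+\alpha\nabla^2J_i(\theta)\big)\nabla J_i(\theta_i^+),\qquad D^{\rm FO}=\frac1n\sum_i\nabla J_i(\theta_i^+).$$
Both admit a global guarantee, with a larger gap than fine-tuning.

**Theorem 2 (Upper bound).** *Suppose $\mu$ has full support. Then $F^\star-F(\pi)\le10\Gamma_2$ in each of the following cases:*

1. *$\pi$ is a local maximizer of $F$ on $\Pi$;*
2. *$\pi=\lim_t\pi_{\theta_t}$, where $\theta_{t+1}=\theta_t+\beta D(\theta_t)$, $\beta>0$ and $D\in\{\nabla F,D^{\rm FO}\}$.*

For the converse, recall Per-FedAvg-PG [4, Algorithm 1]. In each of $K$ rounds, every agent takes $\tau$ steps of size $\beta$ along $(I+\alpha\hat H)\hat g_{\rm out}$, and the server averages the results. The gradient estimate $\hat g_{\rm in}$ and Hessian estimate $\hat H$ use independent batches of $m_{\rm in}$ and $m_{\rm h}$ trajectories at $\theta$. The gradient estimate $\hat g_{\rm out}$ uses $m_{\rm out}$ trajectories at $\theta+\alpha\hat g_{\rm in}$. The Hessian-free variant sets $\hat H=0$. An *averaged iterate* is the mean of the agents' parameters at a given local step.

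**Theorem 3 (Lower bound).** *For every $h\ge h_0$ and $\alpha>0$ there is an instance with two agents, two actions and uniform $\mu$ with the following properties.*

1. *Some local maximizer of $F$ on $\Pi$ satisfies*
$$F\le\min\{F^\star,f^\star\}-c\Gamma_2.\tag{2}$$
2. *Truncate returns at any finite $H\ge H_0$, where $H_0=\mathcal O(h\log(h+1/\alpha))$. Run Per-FedAvg-PG from $\theta=0$ with arbitrary $m_{\rm h},m_{\rm out}\ge1$. If*
$$\beta\tau\to0,\qquad m_{\rm in}\to\infty,\qquad\beta\log(K\tau)\to0,$$
*then with probability tending to one every averaged iterate satisfies (2) for the truncated objectives.*
3. *If $\alpha$ is below a threshold depending only on $h$, part 2 also holds for the Hessian-free variant.*

*Proof sketch.* At each exit of the corridor, an agent can commit to a terminal or swap exits for a small common reward. Swapping forever earns that reward $h$ times over and maximizes $f$. But swapping also equalizes the exit values, which destroys the personalization gain. The gain disappears long before the common reward accumulates, so a valley separates the uniform policy from the optimum. ∎

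**Remark 2 (Consequences for Per-FedAvg-PG).** The schedule of [4, Corollary 1] has $\beta=\Theta(\varepsilon)$, $\tau=\Theta(\varepsilon^{-1/2})$, $K\tau=\mathcal O(\varepsilon^{-2})$ and $m_{\rm in}\to\infty$. Part 2 therefore applies as $\varepsilon\to0$. Even after exact adaptation, the output is worse by $c\Gamma_2$ than the best shared policy without adaptation. Curvature removes the stationarity floor found in [4], but a loss of order $\alpha$ in return remains. By part 1, escaping saddle points does not remove it.

## 6 Step-size regimes

**(R1) Weak adaptation, $\alpha\le h^{-5/2}$.** The worst loss at a local maximum is $\Theta(h)$ times the largest possible gain. The regime $\alpha\le1/(2L_J)$ recommended in [4], where $L_J\ge(H+1)h^2$, lies here whenever $H\ge\sqrt h$.

**(R2) Intermediate adaptation, $h^{-5/2}\le\alpha\le h^{-3/2}$.** A local maximum can already lose $\Omega(h)$. At $\alpha=h^{-5/2}$, personalization adds at most $1/2$ to the return on any instance, while training for it can lose a constant fraction of the return range.

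**(R3) Strong adaptation, $\alpha\ge h^{-3/2}$.** Personalization can be worth $\Omega(h)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees an optimality gap of $o(h)$.

## 7 Conclusion

For tabular agents with shared dynamics, local optimality of the personalized objective implies global optimality up to $\Theta(\min\{h,\alpha h^{7/2}\})$, and this order is exact. The best order achievable in polynomial time is $\Theta(\min\{h,\alpha h^{5/2}\})$ unless $\mathrm P=\mathrm{NP}$, and fine-tuning the best shared policy achieves it.

These results have three limitations. They are worst-case statements and leave room for meta-learning to help on structured task families. The lower-bound constants are not optimized, and $h_0$ is very large, so they establish exponents rather than practical thresholds. Finally, part 2 of Theorem 2 concerns noiseless runs whose policies converge; we prove neither that convergence nor a rate for it.

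## Appendix A: Proofs

Inequalities proved for softmax policies extend to $\Pi$ by continuity. We repeatedly use $1-x^T\le(1-x)T$ for $x\in[0,1]$ and integers $T\ge0$.

### A.1 Proof of Lemma 1 (mixture representation)

*Step 1: the weights.* By Cramer's rule, $V^\pi(x)\det(I-\gamma P_\pi)$ is the determinant of $I-\gamma P_\pi$ with column $x$ replaced by $r_\pi$. In both matrices, row $s$ is the $\pi(\cdot|s)$-average of the rows belonging to the individual actions. Put
$$c_\sigma:=\det(I-\gamma P_\sigma),\qquad\pi^\sigma:=\prod_s\pi(\sigma(s)|s).$$
Multilinearity in the rows gives
$$V^\pi(x)=\frac{\sum_\sigma\pi^\sigma c_\sigma V^\sigma(x)}{\sum_\sigma\pi^\sigma c_\sigma}.$$
Each $c_\sigma$ is positive, since it equals $1$ at $\gamma=0$ and never vanishes for $\gamma\in[0,1)$. Take $\nu_\pi(\sigma)\propto\pi^\sigma c_\sigma$.

*Step 2: derivatives.* For softmax policies, $\nu_\pi(\sigma)\propto c_\sigma\exp\sum_s\theta(s,\sigma(s))$. Hence
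$$D_vJ=\operatorname{Cov}_{\nu_\pi}(J^\sigma,X_v),\qquad X_v(\sigma):=\sum_sv(s,\sigma(s)).$$
The range of $X_v$ has length at most $\|v\|_1$. A standard deviation is at most half the length of the range, which gives part 1. Part 2 follows from $D_vJ=\mathbb E[J^\sigma(X_v-\mathbb EX_v)]$. Each $w(s,a)$ is the return of an indicator reward. ∎

### A.2 Proof of Lemma 2 (sharp regularity)

For $Y:\mathcal S\to\mathbb R$, write $(PY)(s,a)=\sum_{s'}P(s'|s,a)Y(s')$. The flow equation for $w$ gives
$$\sum_{s,a}w\,\gamma P(Y^2)=\sum_s(d-\mu)Y^2\le\sum_sdY^2.\tag{3}$$

*Step 1: the gradient.* All values lie in $[-h,h]$, so Lemma 1 gives
$$|D_vV(s)|\le h\|v\|_1/2\quad\text{for all }s.\tag{4}$$
In particular, $\|\nabla J\|_\infty\le h/2$. Since $Q=(1-\gamma)(hr)+\gamma PV$, convexity gives $Q^2\le h+\gamma P(V^2)$. By (3),
$$\sum wA^2=\sum wQ^2-\sum dV^2\le h^2.$$
Cauchy–Schwarz and $\sum w=h$ now give $\|\nabla J\|_1\le h^{3/2}$. Finally, $\|\nabla J\|^2\le\|\nabla J\|_\infty\|\nabla J\|_1$.

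*Step 2: the Hessian.* Let $\partial$ be the derivative in one logit $\theta(x,a')$, and put $Y:=\partial V$. Differentiating the Bellman equation gives $\partial A=\gamma PY-Y$ and
$$\sum_a\pi(a|s)\gamma(PY)(s,a)=Y(s)-\mathbf 1\{s=x\}\,\pi(a'|x)A(x,a').$$
By (1), it follows that $\sum w\,Y\,\gamma PY=\sum dY^2-Y(x)\,\partial J$. Also $\sum w(\gamma PY)^2\le\sum dY^2$, by Jensen's inequality and (3). Expanding the square and using (4),
$$\sum w(\partial A)^2\le2Y(x)\,\partial J\le h^2/2.$$
The corresponding column of the Hessian therefore has $\ell_1$ norm at most
$$\sum|\partial w|\,|A|+\sum w|\partial A|\le\sum w|A|+\sqrt{h\cdot h^2/2}\le2h^{3/2},$$
where we used $|\partial w|\le w$. The spectral norm of a symmetric matrix is at most its largest column $\ell_1$ norm. This proves part 2.

*Step 3: the entrywise bound.* We have $\nabla^2J\,v=(D_vw)A+w\,D_vA$. Apply $|D_vw|\le\|v\|_1w$, $|A|\le2h$, and $|D_vA|\le h\|v\|_1$, the last of which follows from (4). ∎

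### A.3 Proof of Proposition 1 (fine-tuning)

By the mean value theorem and Lemma 2,
$$|J_i(\theta_i^+)-J_i(\theta)|\le\alpha\sup\|\nabla J_i\|^2\le\alpha h^{5/2}/2.$$
Average over $i$. The remaining claims follow by applying this bound at maximizers of $F$ and $f$, together with $|F|,|f|\le h$. ∎

### A.4 Proofs of Lemma 3 (amplification) and Corollary 1 (sharpness)

*Step 1: decomposition.* Define
$$\varphi_\pm:=\mathbb E[\gamma^T\mathbf 1\{\text{exit at }x_\pm\}],\qquad\varphi:=\varphi_+-\varphi_-,\qquad\psi:=\varphi_++\varphi_-.$$
Then $W=\varphi\delta+\psi(U_++U_-)/2$, and $U_\pm$ do not depend on the corridor logits. Each $\varphi_\pm$ is a return, with reward $\gamma P(x_\pm|j,a)$ on the corridor and zero elsewhere.

Under every policy, $\mathbb ET\le1/\kappa\le4\eta h$. Thus $\psi\in[1-4\eta,1]$, while $\varphi\in[-1,1]$. There are fewer than $4k$ corridor logits, so Lemma 1 gives
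$$\|\nabla_{\rm c}\varphi\|\le\sqrt k,\qquad\|\nabla_{\rm c}\psi\|\le2\eta\sqrt k.$$
It remains to show that $\|\nabla_{\rm c}\varphi\|\ge\sqrt k/8$ at the uniform policy.

*Step 2: the uniform policy.* Jumps to a random exit contribute zero to $\varphi$. Hence $\varphi=\mathbb E[\lambda^SX_S/k]$, where $\lambda:=\gamma(1-\kappa)$, $X$ is the walk without jumps, and $S$ is its hitting time of $\{\pm k\}$.

Take $v(j,a)=a$, so $\|v\|\le2\sqrt k$. At the uniform policy, the score of a path in direction $v$ is $X_S-X_0$. Since $\lambda<1$, we may differentiate term by term:
$$D_v\varphi=\mathbb E\big[\lambda^S(X_S/k)(X_S-X_0)\big]\ge\mathbb E\big[\lambda^S(k-|X_0|)\big].$$
For the simple random walk, $\mathbb E[S\mid X_0]\le k^2$. Therefore
$$\mathbb E[\lambda^S\mid X_0]\ge1-(1/h+\kappa)k^2\ge1/2.$$
Both start distributions have $\mathbb E|X_0|\le k/2$, so $D_v\varphi\ge k/4$. This proves the lemma.

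*Step 3: the corollary.* Make $x_\pm$ absorbing with rewards $\pm1$. Then $\delta=h$, and $\|\nabla J(0)\|\ge\sqrt k\,h/9=\Omega(h^{5/4})$. If $J$ is $L$-smooth, a gradient step of size $1/L$ gains at least $\|\nabla J(0)\|^2/(2L)$. The gain cannot exceed $2h$, so $L=\Omega(h^{3/2})$. Lemma 2 supplies the upper bounds. ∎

### A.5 Two reductions used by both lower bounds

*Reduction to a small step.* Put $\alpha_0:=\eta h^{-3/2}$, $M:=\lceil\alpha/\alpha_0\rceil$ and $\alpha':=\alpha/M$. Then $\min\{\alpha,\alpha_0/2\}\le\alpha'\le\alpha_0$.

Take $M$ disjoint copies of an instance, each with start probability $1/M$. The gradient within each copy is scaled by $1/M$. The combined objective at step size $\alpha$ is therefore the average of the $M$ separate objectives at step size $\alpha'$, each in its own block of parameters. It suffices to construct one copy at step size $\alpha'$. In A.6 and A.8, $F$ denotes the objective of that copy. Set
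$$b:=\alpha'kh^2,\qquad\text{so that}\qquad\tfrac14\eta^{3/2}\,\Gamma_1\le b\le\eta^{3/2}h.\tag{5}$$

*Expansion of the objective.* The two agents will have rewards $\bar r+u$ and $\bar r-u$, where $\bar r$ and $u$ have disjoint supports and values in $[-1,1]$. Their returns are $f\pm U$, where $U$ is the return of $u$. Put
$$B:=\tfrac12\big(\|\nabla J_1\|^2+\|\nabla J_2\|^2\big)=\|\nabla f\|^2+\|\nabla U\|^2.$$
Taylor's theorem, part 2 of Lemma 2 and $\alpha'h^{3/2}\le\eta$ give
$$f+(1-\eta)\alpha'B\ \le\ F\ \le\ \widetilde F:=f+(1+\eta)\alpha'B.\tag{6}$$

### A.6 Proof of Theorem 1 (tight inapproximability)

The following problem is NP-complete [9]: given a directed graph and distinct vertices $s_+,s_-,t_+,t_-$, decide whether there are vertex-disjoint paths from $s_+$ to $t_+$ and from $s_-$ to $t_-$.

We may delete the arcs leaving $t_\pm$. We may also assume that every other vertex has exactly two outgoing arcs, by inserting binary out-trees, repeated arcs and self-loops. Let $N$ be the resulting number of vertices, and take any $h\ge\eta^{-5}N^2$. Then $k\ge\eta^{-2}N$.

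*Step 1: the instance.* The process starts at a state $o$. Action *decline* leads to an absorbing state with $\bar r=b/(200h)$. Action *enter* leads to state $0$ of the corridor.

The exits $x^0_\pm:=x_\pm$ are followed by twenty stages. Stage $j$ has inputs $x^{j-1}_\pm$ and outputs $x^j_\pm$. It contains a copy of the graph in which $t_\pm$ is identified with $x^j_\pm$. Its transitions are as follows.

- From $x^{j-1}_\pm$, either action leads to $s_\pm$ or directly to $x^j_\pm$, each with probability $1/2$.
- At a nonterminal graph vertex, the action selects an outgoing arc. The arc is followed with probability $1-\kappa$. Otherwise the process jumps to a uniformly random output of the stage.

The states $x^{20}_\pm$ are absorbing with $u=\pm1$. All other rewards vanish.

Let $q$ be the probability of entering. Define $W$ and $\delta$ as in Lemma 3, for the reward $u$. Then
$$f=(1-q)f^\star,\qquad f^\star=\gamma b/200,\qquad U=\gamma qW.$$

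*Step 2: one stage.* Fix a deterministic policy. Let $\xi_\pm$ be the expected sign of the output reached from $s_\pm$. It equals $(1-\kappa)^\ell$ if the selected arcs lead to $t_+$ in $\ell$ steps. It equals $-(1-\kappa)^\ell$ if they lead to $t_-$ in $\ell$ steps, and zero if they cycle. The stage's $2\times2$ input–output matrix has determinant
$$\chi:=\Pr(+\mid+)-\Pr(+\mid-)=\frac12+\frac{\xi_+-\xi_-}4\in[0,1].$$
If $\xi_+>0>\xi_-$, the selected arcs form the two required paths. These paths are disjoint, because paths of a deterministic policy coincide after meeting. So in a no-instance, $\xi_+-\xi_-\le1$ and $\chi\le3/4$. In a yes-instance, following the disjoint paths gives $\chi\ge1-N\kappa/2$.

*Step 3: twenty stages.* Determinants multiply across stages. The expected total time in the stages is at most $20(1+1/\kappa)\le100k^2\le h/1000$. Discounting therefore changes each $U_\pm$ by at most $h/1000$, and
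$$\Big|\delta-h\prod_{j=1}^{20}\chi_j\Big|\le h/1000.$$
In a no-instance, $(3/4)^{20}<0.004$ gives $|\delta|\le h/200$ for every deterministic policy. Lemma 1 uses the same weights at $x_+$ and $x_-$, so this bound holds on all of $\Pi$. In a yes-instance, some policy on the stages has $\delta\ge0.99h$.

*Step 4: no-instances.* The two logits at $o$ contribute at most $4q^2h^2$ to $B$. The stages have $40N$ logits, each contributing at most $q^2h^2/4$ by (4). Absorbing states contribute nothing. With Lemma 3,
$$B\le q^2h^2\big[4+10N+k(1/200+2\eta)^2\big]\le3\cdot10^{-5}q^2kh^2.$$
Hence, for every policy,
$$F\le\widetilde F\le(1-q)f^\star+10^{-4}q^2b\le f^\star.\tag{7}$$
Since $F\ge f$ by (6), we conclude that $F^\star=f^\star$.

*Step 5: yes-instances.* Take $q=1$, the uniform policy on the corridor, and the disjoint paths in every stage. Lemma 3 gives
$$\|\nabla U\|\ge\gamma\sqrt k\,h\,(0.99/8-2\eta)\ge0.12\sqrt k\,h.$$
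By (6), $F\ge b/100$. Thus $F^\star-f^\star\ge b/200$, which is at least $c\Gamma_1$ by (5).

*Step 6: conclusions.* For part 1, take the graph consisting of the two arcs $s_\pm\to t_\pm$, so $N=4$. Every maximizer of $f$ has $q=0$. All gradients vanish there, so $F=f^\star$.

For part 2, take $h=\eta^{-5}N^2$. The $M$ copies have polynomial description length and are constructed in polynomial time.

For part 3, evaluate $\widetilde F$, averaged over the copies, at the algorithm's output. This is an exact polynomial-time computation by linear algebra. In a yes-instance the result exceeds $f^\star$, because $\widetilde F\ge F$. In a no-instance it does not, by (7). The algorithm would therefore decide the disjoint-paths problem. ∎

### A.7 Proof of Theorem 2 (upper bound)

The gap is always at most $2h$. We may therefore assume $\alpha\le h^{-3/2}$ and prove the bound $10\alpha h^{7/2}$. Let $\bar A$ be the advantage function of the averaged reward, and put $\Delta:=9\alpha h^{5/2}$.

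*Step 1: an entrywise perturbation bound.* The adaptation step has $\ell_1$ length at most $\alpha h^{3/2}\le1$. By Lemma 1, each entry of $w$ grows by at most a factor $e^z$ over a fraction $z$ of that step. Integrating part 3 of Lemma 2 gives, entrywise,
$$|\nabla J_i(\theta_i^+)-\nabla J_i(\theta)|\le3(e-1)\alpha h^{5/2}w.$$
Parts 1 and 3 of the same lemma give
$$|\alpha\nabla^2J_i(\theta)\nabla J_i(\theta_i^+)|\le3\alpha h^{5/2}w.$$
For both $D=\nabla F$ and $D=D^{\rm FO}$ we obtain
$$|D(s,a)-w(s,a)\bar A(s,a)|\le\Delta\,w(s,a).\tag{8}$$

It now suffices to show that $\bar A\le\Delta$ at $\pi$. Indeed, let $w^\star$ be the occupancy of a maximizer of $f$. The performance difference identity [1] then gives
$$f^\star-f(\pi)=\sum w^\star\bar A\le h\Delta,$$
and passing from $f$ to $F$ costs at most $\alpha h^{5/2}$ by Proposition 1.

*Step 2: local maximizers.* Move $\pi(\cdot|s)$ linearly toward the point mass at $a$. In the interior of $\Pi$, the derivative of $F$ along this move is $\nabla F(s,a)/\pi(a|s)$. By (8), it is at least $d(s)(\bar A(s,a)-\Delta)$. This inequality extends to the boundary by continuity. At a local maximizer the derivative is nonpositive, and $d(s)\ge\mu(s)>0$. Hence $\bar A\le\Delta$.

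*Step 3: limits of runs.* Suppose that $\bar A(s,a)>\Delta$ at the limit. Write $D(\theta_t)(s,a')=\pi_{\theta_t}(a'|s)\,g_t(a')$. By (8), the $g_t$ are uniformly bounded, and $g_t(a)$ is eventually bounded below by a positive constant.

Put $Z_t:=\sum_{a'}e^{\theta_t(s,a')}$. The mean value theorem gives
$$e^{-\theta_{t+1}(s,a')}-e^{-\theta_t(s,a')}=-\beta\,\omega_t(a')\,g_t(a')/Z_t,$$
where the factors $\omega_t(a')$ lie between two positive constants.

For $a'=a$, positivity of $e^{-\theta_t(s,a)}$ forces $\sum_t1/Z_t<\infty$. The same identity then shows that every $e^{-\theta_t(s,a')}$ is bounded, so all logits at $s$ are bounded below. Both directions $D$ sum to zero over the actions at $s$, so the sum of these logits is constant. They are therefore also bounded above. But then $Z_t$ is bounded, which contradicts $\sum_t1/Z_t<\infty$. ∎

### A.8 Proof of Theorem 3 (lower bound)

*Step 1: the instance.* Take the corridor, its exits $x_\pm$, and absorbing states $z_\pm$ with $u=\pm1$. At $x_\pm$, action *commit* leads to $z_\pm$. Action *swap* leads to $x_\mp$ and earns
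$$\bar r=\rho:=\min\{1,\eta^2b\}.$$
All other rewards vanish. The start distribution is uniform on the $2k+3$ states, so the corridor has mass at least $1/2$.

Let $y$ be the probability of committing at $x_+$. Define the *valley*
$$\mathcal V:=\{\pi\in\Pi:\eta\le y\le2\eta\}.$$

*Step 2: the uniform policy.* At $\theta=0$, symmetry gives $U_-=-U_+$, and $U_+=\gamma(h+U_-)/2$. Thus $\delta=\gamma h/(2+\gamma)\ge0.33h$. Lemma 3 yields $\|\nabla U\|\ge\sqrt k\,h/50$. With (6) and $f\ge0$,
$$\|\nabla U(0)\|^2\ge40\eta kh^2,\qquad F(0)\ge39\eta b.\tag{9}$$

*Step 3: the valley.* The expected number of visits to $x_+$ is at most $1/y$. Every swap begins or ends at $x_+$, so
$$f\le2\rho/\eta\le2\eta b\qquad\text{whenever }y\ge\eta.\tag{10}$$
There are at most $9k$ logits. Part 2 of Lemma 1 and $\rho\le1$ therefore give $\|\nabla f\|\le6\sqrt k/\eta\le\eta\sqrt k\,h$ on this set.

The equation $U_+=\gamma(yh+(1-y)U_-)$ implies $|\delta|\le yh+1/2$. The four logits at $x_\pm$ contribute at most $h$ to $\|\nabla U\|$, and those at $z_\pm$ contribute nothing. On $\mathcal V$, Lemma 3 and $\sqrt k\ge1/\eta$ give
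$$\|\nabla U\|\le\sqrt k\,(4\eta h+1/2)+h\le6\eta\sqrt k\,h.\tag{11}$$
Thus $B\le37\eta^2kh^2$ there, and (6) gives
$$F\le3\eta b\qquad\text{on }\mathcal V.\tag{12}$$

*Step 4: the loss, and part 1.* Lemma 2 gives $B\le(4k+6)h^2/4\le2kh^2$ everywhere. By (6) and (10), $F\le3b$ on $\{y\ge\eta\}$.

Always swapping gives $f\ge\frac12(1-4\eta)\rho h\ge\rho h/3$, by Lemma 3. Moreover, $\rho h=\min\{h,\eta^2bh\}$. By (5), this is at least $36b$ and at least an absolute constant times $\Gamma_2$. Since $F^\star\ge f^\star$,
$$F\le\min\{F^\star,f^\star\}-\rho h/4\qquad\text{on }\{y\ge\eta\}.\tag{13}$$

Maximize $F$ over this compact set, which contains the uniform policy. By (9) and (12), the maximizer has $y>2\eta$, so it is a local maximizer on $\Pi$. Using it in all $M$ copies proves part 1.

*Step 5: small stochastic steps do not cross a valley.* We isolate the probabilistic argument.

**Lemma 4.** *Let $\Phi$ be smooth on $\Pi$, with $\Phi(0)>\max_{\mathcal V}\Phi$. There is $e_0>0$, depending only on $\Phi$, with the following property. Let $\theta_0=0$ and $\theta_{t+1}=\theta_t+\beta p_t$ be an adapted process with*
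$$\|p_t\|\le C,\qquad\|\mathbb E_tp_t-\nabla\Phi(\theta_t)\|\le e_0.$$
*Then there is $c'=c'(\Phi,C)>0$ such that, for all $\beta\le c'$,*
$$\Pr\big(y(\theta_t)<\eta\text{ for some }t\le T\big)\le Te^{-c'/\beta}.$$

*Proof.* Identify $\Pi$ with a cube with coordinates $\pi_s\in[0,1]$. The logit derivatives of $\Phi$ are $\pm\pi_s(1-\pi_s)\,\partial\Phi/\partial\pi_s$. So $\nabla\Phi$ vanishes exactly at the vertices and at the critical points of the restrictions of $\Phi$ to the relatively open faces, the interior included. This set is compact, and its image under $\Phi$ has measure zero by Sard's theorem.

We can therefore choose an interval $I=[\ell,\ell+2\zeta]$, with $\zeta>0$, that avoids this image and lies strictly between $\max_{\mathcal V}\Phi$ and $\Phi(0)$. By compactness, $\|\nabla\Phi\|\ge g>0$ whenever $\Phi\in I$. Set $e_0:=g/2$.

The first two derivatives of $\Phi$ in $\theta$ are bounded. Hence $Y_t:=\Phi(\theta_t)$ satisfies $|Y_{t+1}-Y_t|\le C'\beta$ for some $C'=C'(\Phi,C)$. For small $\beta$, Taylor's theorem gives
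$$\mathbb E_t[Y_{t+1}-Y_t]\ge\beta g^2/4\qquad\text{whenever }Y_t\in I.$$
Put $\lambda:=g^2/(2C'^2\beta)$. For each fixed $t$, Hoeffding's lemma shows that $\exp(-\lambda(Y_{t+j}-Y_t))$, stopped when $Y$ leaves $I$, is a supermartingale in $j$. The probability that $Y_t\in[\ell+\zeta,\ell+2\zeta]$ and that $Y$ next leaves $I$ downward is thus at most $e^{-\lambda\zeta}$.

For small $\beta$, each step changes $y$ by less than $\eta$ and $Y$ by less than $\zeta$. To reach $y<\eta$, the process must then visit $\mathcal V$, where $Y<\ell$. This requires such a downward exit starting at some time $t<T$. A union bound completes the proof. ∎

*Step 6: truncation.* A superscript $H$ denotes truncation at time $H$. Put
$$\epsilon_H:=\sum_{t>H}(t+1)\gamma^t=\gamma^{H+1}\big((H+1)h+h^2\big).$$
Choose $H_0=\mathcal O(h\log(h+1/\alpha))$ so that $\epsilon_H\le\alpha'^2$ for all $H\ge H_0$. Each softmax score has norm at most $2$, so
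$$|J_i^H-J_i|\le\epsilon_H,\qquad\|\nabla J_i^H-\nabla J_i\|\le2\epsilon_H.$$
With Lemma 2 this gives
$$|F^H-F|\le(1+2\alpha'h^{5/4})\epsilon_H\le\eta b.$$
By (9) and (12), $F^H(0)>\max_{\mathcal V}F^H$. Also, (13) holds for the truncated objectives with $\rho h/5$ in place of $\rho h/4$.

*Step 7: part 2.* For fixed finite $H$, Lemmas 2–4 of [4] provide an instance-dependent constant $C$ with these properties:

- every meta-gradient estimate has norm at most $C$;
- its conditional bias is at most $C/\sqrt{m_{\rm in}}$;
- each agent's meta-gradient is $C$-Lipschitz;
- each agent stays within $C\beta\tau$ of the averaged iterate.

The constant does not depend on the batch sizes, $\beta$, $\tau$ or $K$. The averaged iterates thus form a process $\theta_{t+1}=\theta_t+\beta p_t$ of length $K\tau$ with $\|p_t\|\le C$. Its conditional mean direction is within $C^2\beta\tau+C/\sqrt{m_{\rm in}}$ of the gradient of the combined objective, and this error tends to zero.

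Apply Lemma 4 to each of the $M$ blocks with $\Phi=F^H/M$. The probability that any block leaves $\{y\ge\eta\}$ is at most $MK\tau e^{-c'/\beta}$, which tends to zero. Step 6 now gives part 2.

*Step 8: part 3.* Fix $h$, and let $\alpha$ be small enough that $M=1$ and $\rho=\alpha\eta^2kh^2$. Then
$$\Phi:=f/\alpha+\tfrac12\|\nabla U\|^2$$
does not depend on $\alpha$. By (9)–(11), $\Phi(0)\ge20\eta kh^2$, while $\Phi\le3\eta kh^2$ on $\mathcal V$.

Since $J_{1,2}=f\pm U$ and $f$ is proportional to $\alpha$, Taylor expansion gives, uniformly in $\theta$,
$$D^{\rm FO}=\nabla f+\alpha\nabla^2U\,\nabla U+\mathcal O_h(\alpha^2)=\alpha\nabla\Phi+\mathcal O_h(\alpha^2).$$
Truncation changes $D^{\rm FO}$ by at most $(1+2\alpha h^{3/2})\,2\epsilon_H\le4\alpha^2$. For $\alpha$ below a threshold depending only on $h$, the truncated field $D^{\rm FO}/\alpha$ is therefore within $e_0/2$ of $\nabla\Phi$.

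The Hessian-free estimate is bounded and has bias $\mathcal O(m_{\rm in}^{-1/2})$ for the truncated version of $\nabla J_i(\theta_i^+)$ [4, proof of Corollary 2]. That field is Lipschitz, so the sampling bias and client drift vanish as in Step 7. Lemma 4 applies with direction $p_t/\alpha$ and step size $\alpha\beta$, and Step 6 gives the claim. ∎
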